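\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\Flood}{\mathrm{Flood}}
\newcommand{\Trim}{\mathrm{Trim}}
\newcommand{\Bal}{\mathrm{Bal}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dgm}{dgm}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{--- The Trimmed Flood Complex ---\\ Exact in Every Dimension, with Optimal Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the Flood complex on a landmark set $L$ approximates the persistent homology of a point cloud $X\subset\R^d$. In the plane, Graf et al.\ proved that it has the homotopy type of the union of balls when $L=X$, and that its bottleneck error is at most $2d_H(X,L)$. Later work lowered the constant to $1$ for $L\subset X$ and showed that both statements fail for $d\ge3$. We find the optimal constants and restore both statements in every dimension. To do so, we introduce a parameter-free subfiltration, the \emph{trimmed Flood complex}. For $L=X$, it is homotopy equivalent to the union of balls for all $d$, and it equals the Flood complex if $d=2$. In every degree, its error is at most $d_H(X,L)$ for arbitrary landmarks, $d_H(X,L)/\sqrt2$ for $L\subset X$, and $d_H(X,L)^2/(2\tau)$ for landmarks on a closed manifold $X$ of reach $\tau$. All three bounds are attained. They also hold for the unmodified Flood complex in degrees $0$ and $d-1$. In each degree in between, the unmodified complex can fail to converge even on smooth manifolds, which answers a question of Conti, Mosig Garc\'ia and Quercioli.
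\end{abstract}

\section{Introduction}

Persistent homology of a large point cloud $X\subset\R^d$ is often computed from a much smaller set $L$ of landmarks. The Alpha complex of $L$ ignores the rest of the data, and its worst-case bottleneck error is the Hausdorff distance $d_H(X,L)$. The \emph{Flood complex} of Graf, Pellizzoni, Uray, Huber and Kwitt \cite{flood} uses all of the data: a Delaunay simplex of $L$ enters once the balls around $X$ cover it. Their main theorem says that, for planar $X$ in general position and $L=X$, this complex is homotopy equivalent to the union of balls \cite[Theorem 3]{flood}. They deduce the planar error bound $2d_H(X,L)$ for arbitrary landmarks \cite[Corollary 4]{flood}, and they conjecture that the theorem holds in all dimensions.

Three recent papers disprove the conjecture \cite{campos,conti,sharper}: for $d\ge3$, spurious classes can appear, though only in degrees $1,\dots,d-2$. The strongest positive results concern degrees $0$ and $d-1$. There, Graf and Pellizzoni \cite{sharper} prove the bound $d_H(X,L)$ for $L\subset X$. If moreover $X$ lies on a closed manifold $M$ of reach $\tau$, they obtain $d_H(M,L)^2/\tau+d_H(M,X)$. In the same two degrees, Conti, Mosig Garc\'ia and Quercioli \cite{conti} recover the Betti numbers of any set of positive reach, at all scales between roughly $d_H(M,L)^2/(2\tau)+d_H(M,X)$ and $\tau$. They leave open whether this also holds in the intermediate degrees.

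Much less is known in those degrees, which include loops in $\R^3$. The bounds of \cite{sharper} involve the size of the largest Delaunay simplex. The bound of Campos and Ott \cite{campos} adds to $2d_H(X,L)$ a term that measures how long the intervals of the Delaunay radius function \cite{be} are only partly flooded. Neither bound need vanish for $L=X$.

\medskip\noindent\textbf{Contribution(s).}
We define the \emph{trimmed Flood complex}, which delays certain simplices until some of their cofaces are flooded as well. We (1) prove for it the homotopy equivalence of \cite{flood} in every dimension, with the original theorem as the planar case. We (2) improve the constant $2$ of \cite{flood} to $1$, the constant $1$ of \cite{sharper} to $1/\sqrt2$, and the coefficient $1/\tau$ of \cite{sharper} to $1/(2\tau)$, and we show that all three are optimal. These bounds hold in every degree after trimming, and in degrees $0$ and $d-1$ without it. Finally, we (3) answer the question of \cite{conti} in the negative, so that some modification is needed even for dense samples of smooth manifolds.

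\section{Preliminaries}\label{sec:prelim}

For a nonempty compact $S\subset\R^d$, let $d_S(p)$ be the distance from $p$ to $S$, and let $S_r=\{d_S\le r\}$. Throughout, $d\ge2$, the set $X\subset\R^d$ is compact, $L\subset\R^d$ is finite, and both are nonempty. We do not assume general position. By $\Del(L)$ we mean any fixed Delaunay triangulation, i.e., a triangulation of $\conv L$ with vertex set $L$ in which every simplex is inscribed in a sphere that has no landmark inside. Writing $|\sigma|=\conv\sigma$, the Flood complex is
\[
\Flood_r(X,L)=\{\sigma\in\Del(L): f(\sigma)\le r\},\qquad f(\sigma)=\max_{p\in|\sigma|}d_X(p).
\]

Homology has coefficients in a field, and filtrations are empty for $r<0$. We write $\dgm_i(X)$ for the persistence diagram of $(X_r)_r$, which for finite $X$ is that of the Alpha filtration. All our persistence modules are q-tame, so their interleaving distance equals the bottleneck distance $d_B$ of their diagrams \cite{cdgo}. The \emph{error} of a filtered complex $\Sigma(X,L)$ is
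\[
\err_i(\Sigma)=d_B\big(\dgm_i(\Sigma(X,L)),\dgm_i(X)\big).
\]

A \emph{measure} is always a finitely supported probability measure $\mu$. It has mean $\bar\mu$ and variance $\Var\mu=\sum_x\mu(x)\|x-\bar\mu\|^2$. If $\mu$ is supported in $S$, then
\begin{equation}\label{eq:var}
d_S(y)^2\le\sum_x\mu(x)\|x-y\|^2=\Var\mu+\|y-\bar\mu\|^2\qquad\text{for all }y\in\R^d.
\end{equation}

A \emph{closed manifold} is a compact $C^{1,1}$ submanifold $M\subset\R^d$ without boundary, not necessarily connected. If its reach is at least $\tau$, then $d_M(x+\tau n)=\tau$ for every $x\in M$ and every unit normal $n$ at $x$, and $M_r$ deformation retracts onto $M$ for $r<\tau$ \cite[Theorem 4.8]{federer}.

\section{The trimmed Flood complex}

The barycentric coordinates $b_v(p)$ of a point $p\in\conv L$ with respect to $\Del(L)$ form a measure on $L$ with mean $p$. Let $w_L(p)$ be its variance, and put
\begin{equation}\label{eq:E}
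E(p)=d_X(p)^2+w_L(p)=\min_{x\in X}\sum_{v\in L}b_v(p)\|v-x\|^2,\qquad g(\sigma)=\max_{p\in|\sigma|}E(p).
\end{equation}

\begin{definition}
A subcomplex $K\subset\Del(L)$ is \emph{saturated} if it contains every $\sigma\in\Del(L)$ that has a face $\sigma'\in K$ with $g(\sigma')=g(\sigma)$. The \emph{trimmed Flood complex} $\Trim_r(X,L)$ is the largest saturated subcomplex of $\Flood_r(X,L)$. The \emph{balanced complex} is $\Bal_r(X,L)=\{\sigma\in\Del(L):g(\sigma)\le2r^2\}$.
\end{definition}

Unions of saturated subcomplexes are saturated, so $\Trim_r$ is well defined and grows with $r$. Sublevel complexes of $g$ are saturated. If $L\subset X$, then $w_L\ge d_X^2$ by \eqref{eq:var}, and hence
\[
\Bal_r(X,L)\subset\Trim_r(X,L)\subset\Flood_r(X,L).
\]

\subsection{Intuition}

The part of a simplex that is not yet flooded may be disconnected or have holes. The Flood complex only records whether it is empty (cf.\ \cite[Lemma 11]{sharper}). Adding $w_L$ removes this difficulty. By \eqref{eq:E}, the function $E$ is a minimum of affine functions on each simplex, so it is concave there and its superlevel sets are convex.

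The balanced complex alone is too cautious, because an edge of length $\ell$ cannot enter it before time $\ell/\sqrt8$, even if the edge lies in $X$. Trimming therefore takes the entry times from $f$ and uses $g$ only to decide which simplices must enter together. This is related to the observation in \cite{campos} that spurious classes come from partly flooded Delaunay intervals.

Consider the counterexample of \cite{conti}, where $X=L$ consists of $P_0=(-5,0,0)$, $P_1=(-1,2,0)$, $P_2=(5,0,0)$ and $P_3=(1,0,2)$. The edge $P_0P_2$ is flooded before any triangle and closes a spurious loop. At its midpoint, $E=30$. Averaging over $x\in\{P_1,P_3\}$ in \eqref{eq:E} gives $E\le30$ on the whole tetrahedron. After trimming, the edge thus enters together with the tetrahedron.

\subsection{Theoretical results}

All proofs are in Appendix~\ref{app}. We begin with the case in which every point is a landmark.

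\begin{theorem}\label{thm:exact}
Let $X\subset\R^d$ be finite. For every $r\ge0$, the inclusions
\[
|\Bal_r(X,X)|\subset|\Trim_r(X,X)|\subset X_r
\]
are homotopy equivalences. If $d=2$, then $\Trim_r(X,X)=\Flood_r(X,X)$.
\end{theorem}

For $d=2$, this is \cite[Theorem 3]{flood} without the general position assumption. Our two approximation guarantees apply whenever
\begin{equation}\tag{$*$}
\Sigma=\Trim\text{ and }i\text{ is arbitrary},\qquad\text{or}\qquad\Sigma=\Flood\text{ and }i\notin\{1,\dots,d-2\}.
\end{equation}
In the plane, this includes the unmodified Flood complex in all degrees.

\begin{theorem}\label{thm:linear}
Let $\epsilon=d_H(X,L)$ and $\nu=\max_{v\in L}d_X(v)$. Under $(*)$,
\begin{equation}\label{eq:linear}
\err_i(\Sigma)\le\frac{\nu+\sqrt{2\epsilon^2-\nu^2}}{2}.
\end{equation}
In particular, $\err_i(\Sigma)\le d_H(X,L)$ always, and $\err_i(\Sigma)\le d_H(X,L)/\sqrt2$ if $L\subset X$.
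\end{theorem}

So flooding has a better worst-case guarantee than the Alpha complex of the same subsample, with no assumption on the data. Near a manifold, the spacing of the landmarks enters only to second order.

\begin{theorem}\label{thm:quadratic}
Let $M$ be a closed manifold of reach at least $\tau>0$. Suppose that $M\subset L_\epsilon$, $M\subset X_\xi$ and $X\cup L\subset M_\nu$, where $\nu\le\min\{\epsilon,\tau\}$. Under $(*)$,
\[
\err_i(\Sigma)\le\frac{\epsilon^2}{2\tau}+\xi+2\nu.
\]
\end{theorem}

Neither \eqref{eq:linear} nor the term $\epsilon^2/(2\tau)$ can be improved.

\begin{theorem}\label{thm:sharp}
Let $1\le i\le d-1$ and $\Sigma\in\{\Flood,\Trim\}$.
\begin{enumerate}
\item[(a)] For all $\epsilon>0$ and $0\le\nu\le\epsilon$, there are $X$ and $L$ with these parameters for which \eqref{eq:linear} is an equality. For $i=d-1$, equality is approached by finite sets in general position, with $L\subset X$ if $\nu=0$.
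\item[(b)] If $X$ is a round $i$-sphere of radius $\tau$, then $\err_i(\Sigma)=\epsilon^2/(2\tau)$ for every $L\subset X$ with $\epsilon=d_H(X,L)\le\tau/2$.
\end{enumerate}
\end{theorem}

The balanced complex is of interest in its own right. It is stable in both arguments, even when the Delaunay triangulation changes.

\begin{theorem}\label{thm:bal}
For finite $X,X',L,L'\subset\R^d$ and all $i$, we have $\dgm_i(\Bal(X,L))=\dgm_i(\Bal(L,X))$ and
\[
d_B\big(\dgm_i(\Bal(X,L)),\dgm_i(\Bal(X',L'))\big)\le\frac{d_H(X,X')+d_H(L,L')}{\sqrt2}.
\]
In particular, $\err_i(\Bal)\le d_H(X,L)/\sqrt2$, whether or not $L\subset X$.
\end{theorem}

Finally, none of the degrees excluded in $(*)$ can be admitted, however dense the landmarks are.

\begin{theorem}\label{thm:negative}
Let $1\le i\le d-2$ and $0<s<t<1$. There are a smooth closed manifold $M\subset\R^d$ of reach $1$ and an $\omega>0$ such that, whenever $d_H(X,M)\le\omega$ and $d_H(L,M)\le\omega$,
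\[
\operatorname{rank}\big(H_i(\Flood_s(X,L))\to H_i(\Flood_t(X,L))\big)>\dim H_i(M).
\]
Consequently, $\err_i(\Flood)\ge(t-s)/2-d_H(X,M)$ for all such $X$ and $L$.
\end{theorem}

A spurious bar can thus span almost all scales below the reach, which settles the question of \cite{conti}. Since $X$ and $L$ may be perturbed, the theorem also covers samples in general position that lie exactly on a slight deformation of $M$.

\section{Computational aspects}

Let $X$ be finite and $d$ fixed. By \eqref{eq:E}, $g(\sigma)$ is the largest $c$ for which some measure $b$ on $\sigma$ satisfies $c\le\sum_v b_v\|v-x\|^2$ for all $x\in X$. This is a linear program in at most $d+2$ variables, so it can be solved exactly with $O(|X|)$ arithmetic operations \cite{megiddo}.

Given $f$ and $g$, form a directed graph on $\Del(L)$ with arcs from each simplex to its facets and to those cofacets that have the same value of $g$. The simplices reachable from $\sigma$ form the smallest saturated subcomplex containing $\sigma$. Hence $\sigma$ enters $\Trim$ at the largest value of $f$ among them. One pass over the strongly connected components finds all these values in time $O(\#\Del(L))$.

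\section{Discussion}

The planar guarantees for the Flood complex extend to all dimensions once ties of the function $g$ are respected, and the resulting constants are optimal in degrees $1,\dots,d-1$. We have not determined the optimal constants in degree $0$. Our guarantees for $\Trim$ also assume exact values of $f$ and $g$. Since ties may change under perturbation, we claim Lipschitz stability only for $\Bal$. How trimming interacts with the discretization used on GPUs \cite{flood,sharper} remains to be studied, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem{acd} C. Arnal, D. Cohen-Steiner, V. Divol. Wasserstein convergence of \v{C}ech persistence diagrams for samplings of submanifolds. arXiv:2406.14919, 2024.
\bibitem{als} D. Attali, A. Lieutier, D. Salinas. Vietoris--Rips complexes also provide topologically correct reconstructions of sampled shapes. \emph{Comput. Geom.} 46, 2013.
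\bibitem{be} U. Bauer, H. Edelsbrunner. The Morse theory of \v{C}ech and Delaunay complexes. \emph{Trans. Amer. Math. Soc.} 369, 2017.
\bibitem{nerve} U. Bauer, M. Kerber, F. Roll, A. Rolle. A unified view on the functorial nerve theorem and its variations. \emph{Expo. Math.} 41, 2023.
\bibitem{campos} M. Campos, W. Ott. Persistent homology of full Flood complexes. arXiv:2612.05455, 2026.
\bibitem{cdgo} F. Chazal, V. de Silva, M. Glisse, S. Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.
\bibitem{conti} F. Conti, E. Mosig Garc\'ia, N. Quercioli. Homology inference via the Flood complex with random landmarks. arXiv:2612.30495, 2026.
\bibitem{dowker} C. H. Dowker. Homology groups of relations. \emph{Ann. of Math.} 56, 1952.
\bibitem{federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{sharper} F. Graf, P. Pellizzoni. The Flood complex: Sharper guarantees and faster computation. arXiv:2612.22594, 2026.
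\bibitem{flood} F. Graf, P. Pellizzoni, M. Uray, S. Huber, R. Kwitt. The Flood complex: Large-scale persistent homology on millions of points. arXiv:2509.22432, 2025.
\bibitem{megiddo} N. Megiddo. Linear programming in linear time when the dimension is fixed. \emph{J. ACM} 31, 1984.
\bibitem{dca} T. Pham Dinh, H. A. Le Thi. Convex analysis approach to d.c.\ programming: Theory, algorithms and applications. \emph{Acta Math. Vietnam.} 22, 1997.
\bibitem{rajan} V. T. Rajan. Optimality of the Delaunay triangulation in $\R^d$. \emph{Discrete Comput. Geom.} 12, 1994.
\bibitem{toland} J. F. Toland. Duality in nonconvex optimization. \emph{J. Math. Anal. Appl.} 66, 1978.
\end{thebibliography}

\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Theory}\label{app}

We omit the arguments $(X,L)$ and write
\[
G(c)=\{\sigma\in\Del(L):g(\sigma)\le c\},\qquad \phi(r)=\max\Big\{r,\ \max_{X_r}d_L\Big\},\qquad \Phi(r)=r^2+\phi(r)^2 .
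\]
The function $\phi$ is nondecreasing and $1$-Lipschitz. All deformation retractions are strong.

\subsection{Background tools}

\textbf{Minimal variance.} We recall a property of Delaunay triangulations from \cite{rajan}. Let $\sigma\in\Del(L)$ have an empty circumsphere with center $z$ and radius $\rho$. Then $w_L(p)=\rho^2-\|p-z\|^2$ on $|\sigma|$. Taking $y=z$ in \eqref{eq:var} shows that
\begin{equation}\label{eq:min}
w_L(p)=\min\{\Var\lambda:\lambda\text{ a measure on }L,\ \bar\lambda=p\}.
\end{equation}
For fixed $q$, the function $w_L(p)+\|p-q\|^2=\min_{\bar\lambda=p}\sum_v\lambda(v)\|v-q\|^2$ is therefore convex in $p\in\conv L$.

\medskip\noindent\textbf{Sublevel sets.} The next lemma is where the concavity of $E$ on simplices is used.

\begin{lemma}\label{lem:retract}
For every $c$, the set $\{E\le c\}$ deformation retracts onto $|G(c)|$. Along the deformation, $E$ does not increase, and no point leaves a closed simplex that contains it.
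\end{lemma}
\begin{proof}
Treat the simplices $\sigma\notin G(c)$ of positive dimension in order of decreasing dimension. By continuity, there is a point $m$ in the relative interior of $|\sigma|$ with $E(m)>c$. If $p\in|\sigma|$ and $E(p)\le c$, then concavity implies that $E$ decreases beyond $p$ on the ray from $m$ through $p$. Pushing radially away from $m$ thus deforms $|\sigma|\cap\{E\le c\}$ into the boundary of $|\sigma|$, and it fixes the points on that boundary. Vertices outside $G(c)$ do not belong to $\{E\le c\}$, so what remains at the end is $|G(c)|$.
\end{proof}

\noindent\textbf{Alternating nearest points.} We move a point first to an average of its nearest points in $X$, and from there to an average of the nearest landmarks. This is a continuous version of one step of the difference-of-convex algorithm \cite{dca}.

Fix $\zeta>0$. The open sets $\{p:\|p-x\|^2<d_X(p)^2+\zeta^2\}$, $x\in X$, cover $\R^d$. A subordinate locally finite partition of unity assigns to each $p$ a measure $\mu_p$ on $X$. In the same way, we assign to each $q$ a measure $\lambda_q$ on $L$. By \eqref{eq:var},
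\begin{equation}\label{eq:response}
\Var\mu_p+\|p-\bar\mu_p\|^2\le d_X(p)^2+\zeta^2,\qquad
\Var\lambda_q+\|q-\bar\lambda_q\|^2\le d_L(q)^2+\zeta^2.
\end{equation}
The maps $Q(p)=\bar\mu_p$, $\Lambda(q)=\bar\lambda_q$ and $\Theta=\Lambda\circ Q:\R^d\to\conv L$ are continuous.

\begin{lemma}\label{lem:theta}
Let $p\in X_r$ and $c=\Phi(r+2\zeta)$.
\begin{enumerate}
\item[(a)] We have $E(\Theta p)\le c$.
\item[(b)] If $p\in\conv L$ and $0\le s\le1$, then
\[
E\big((1-s)p+s\Theta p\big)\le(1-s)E(p)+s\min\{E(p),c\}+2\zeta^2.
\]
\item[(c)] The segment $[p,Qp]$ lies in $X_{r+\zeta}$. Every $y\in[Qp,\Theta p]$ is the mean of a measure $\pi$ on $X\cup L$ with $d_X(y)^2+\Var\pi\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=Qp$, $V=\Var\mu_p$, $r_1=\sqrt{r^2+\zeta^2}$ and $\rho^2=\phi(r_1)^2+\zeta^2$. Then $V\le r_1^2\le\rho^2$ and $r_1^2+\rho^2\le c$. By \eqref{eq:var},
\begin{equation}\label{eq:major}
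d_X(y)^2\le V+\|y-q\|^2\qquad\text{for all }y.
\end{equation}
With \eqref{eq:response}, this gives $[p,q]\subset X_{r_1}\subset X_{r+\zeta}$. In particular, $d_L(q)^2+\zeta^2\le\rho^2$.

The function $J(y)=V+w_L(y)+\|y-q\|^2$ is convex on $\conv L$, and $E\le J$ by \eqref{eq:major}. From \eqref{eq:min} and \eqref{eq:response},
\[
J(\Theta p)\le V+d_L(q)^2+\zeta^2\le c,
\]
which proves (a). If $p\in\conv L$, then $d_L(q)^2\le w_L(p)+\|p-q\|^2$ by \eqref{eq:var}. Hence
\begin{equation}\label{eq:descent}
V+d_L(q)^2\le J(p)\le E(p)+\zeta^2.
\end{equation}
So also $J(\Theta p)\le E(p)+2\zeta^2$, and (b) follows from the convexity of $J$.

Finally, $y=(1-s)q+s\Theta p$ is the mean of $\pi=(1-s)\mu_p+s\lambda_q$, and
\[
\Var\pi+\|y-q\|^2=\sum_x\pi(x)\|x-q\|^2\le(1-s)V+s\rho^2\le\rho^2.
\]
Adding \eqref{eq:major} cancels the term $\|y-q\|^2$ and gives $d_X(y)^2+\Var\pi\le V+\rho^2\le c$.
\end{proof}

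\subsection{Properties of the trimmed filtration}

\begin{lemma}\label{lem:saturated}
If $K$ is saturated and $|K|\subset X_r$, then $|K|$ deformation retracts onto $|K\cap G(\Phi(r))|$.
\end{lemma}
\begin{proof}
Let $c>\Phi(r)$ be a value of $g$. Choose $\theta>0$ such that $\Phi(r)\le c-3\theta$ and $c$ is the only value of $g$ in $[c-3\theta,c+\theta]$. By descending induction on $c$, it suffices to deformation retract $A=|K\cap G(c)|$ onto $A^-=|K\cap G(c-3\theta)|$.

If $\sigma\in K$ has $g(\sigma)=c$, then all its cofaces in $G(c)$ have the value $c$, so they lie in $K$ by saturation. Hence $O=A\setminus A^-$ is open in $|G(c)|$. It contains the compact set $Z=A\cap\{E\ge c-2\theta\}$. Let $\varrho:\{E\le c+\theta\}\to|G(c)|$ be the retraction from Lemma~\ref{lem:retract}. It fixes $Z$, so there is an $s_0\in(0,1]$ such that $\varrho$ maps into $O$ all points of its domain within distance $s_0\operatorname{diam}L$ of $Z$.

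Take a continuous $\chi:A\to[0,1]$ that vanishes outside $Z$ and equals $1$ where $E\ge c-\theta$. Choose $\zeta$ so small that $2\zeta^2<s_0\theta$ and $\Phi(r+2\zeta)\le c-\theta$. Put
\[
h_s(p)=\varrho\big(p+s\chi(p)(\Theta p-p)\big),\qquad p\in A,\quad 0\le s\le s_0.
\]
By Lemma~\ref{lem:theta}(b), the argument lies in the domain of $\varrho$. This homotopy starts at the identity, fixes $A\setminus Z\supset A^-$, and stays in $A$ by the choice of $s_0$.

Since $\varrho$ does not increase $E$, Lemma~\ref{lem:theta}(b) gives $E(h_{s_0}(p))\le c':=c-s_0\theta+2\zeta^2$. Indeed, either $\chi(p)=1$, and we use $\Phi(r+2\zeta)\le c-\theta$, or else $E(p)<c-\theta$. As $c-3\theta<c'<c$, Lemma~\ref{lem:retract} deforms $A\cap\{E\le c'\}$ onto $A^-$ inside $A$. Concatenating the two homotopies finishes the proof.
\end{proof}

Call $\eta\ge0$ \emph{admissible} if, for all $r\ge0$ and all measures $\pi$ on $X\cup L$,
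\begin{equation}\label{eq:adm}
d_X(\bar\pi)^2+\Var\pi\le\Phi(r)\quad\Longrightarrow\quad d_X(\bar\pi)\le r+\eta.
\end{equation}
Every larger number is then admissible too. Let $\beta_r:H_i(\Sigma_r)\to H_i(X_r)$ be induced by inclusion.

\begin{lemma}\label{lem:interleave}
Assume $(*)$, let $\eta$ be admissible, and let $\eta'>\eta$. There are maps $\gamma_r:H_i(X_r)\to H_i(\Sigma_{r+\eta'})$, natural in $r$, such that $\beta_{r+\eta'}\gamma_r$ and $\gamma_r\beta_r$ are the maps induced by inclusion. Consequently, $\err_i(\Sigma)\le\eta$.
\end{lemma}
\begin{proof}
Write $\eta'=\eta+4\zeta$ and $c_r=\Phi(r+4\zeta)$, so that $c_r\ge\Phi(r+2\zeta)+2\zeta^2$. Applying \eqref{eq:adm} to barycentric coordinates gives $\{E\le c_r\}\subset X_{r+\eta'}$. As $G(c_r)$ is saturated, we get $G(c_r)\subset\Trim_{r+\eta'}\subset\Sigma_{r+\eta'}$. Using Lemmas~\ref{lem:theta}(a) and~\ref{lem:retract}, define
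\[
\gamma_r:\ H_i(X_r)\xrightarrow{\ \Theta_*\ }H_i(\{E\le c_r\})\xleftarrow{\ \cong\ }H_i(G(c_r))\longrightarrow H_i(\Sigma_{r+\eta'}).
\]
This is natural, because $\Theta$ does not depend on $r$ and the other arrows are induced by inclusions. The composite $\beta_{r+\eta'}\gamma_r$ is induced by $\Theta:X_r\to X_{r+\eta'}$. By Lemma~\ref{lem:theta}(c) and \eqref{eq:adm}, the paths $[p,Qp]\cup[Qp,\Theta p]$ stay in $X_{r+\eta'}$. So this map is homotopic to the inclusion.

We turn to $\gamma_r\beta_r$. By Lemma~\ref{lem:theta}(b), the restriction of $\Theta$ to $|\Sigma_r\cap G(\Phi(r))|$ is homotopic to the inclusion inside $\{E\le c_r\}$. Thus the claim holds for all classes that come from $\Sigma_r\cap G(\Phi(r))$. For $\Sigma=\Trim$, every class does, by Lemma~\ref{lem:saturated}. The same is true for $\Sigma=\Flood$ and $i=0$, since each vertex $v\in X_r$ has $E(v)\le r^2\le\Phi(r)$.

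For $\Sigma=\Flood$ and $i\ge d-1$, we use that $\beta$ is injective. If $i\ge d$, or if $L$ does not affinely span $\R^d$, its domain is zero. Otherwise we apply \cite[Lemma 11]{conti} (see also \cite[Proposition 13]{sharper}): if $K$ is the union of those simplices of a triangulated convex $d$-polytope that lie in a closed set $Y\subset\R^d$, then $H_{d-1}(K)\to H_{d-1}(Y)$ is injective. By the first part, $\gamma_r\beta_r$ and the map induced by inclusion agree after composing with $\beta_{r+\eta'}$. Hence they are equal.

The two modules are therefore $\eta'$-interleaved for every $\eta'>\eta$.
\end{proof}

\subsection{Proofs of the guarantees}

\subsubsection*{Proof of Theorem~\ref{thm:exact}}

For $L=X$, we have $\Phi(r)=2r^2$, and $\eta=0$ is admissible by \eqref{eq:var}. Put $U(r)=\{E\le2r^2\}\subset X_r$. By Lemmas~\ref{lem:saturated} and~\ref{lem:retract}, both $|\Trim_r|$ and $U(r)$ deformation retract onto $|\Bal_r|$. It remains to treat the inclusion $j:U(r)\to X_r$.

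Choose $r'=r+4\zeta$ so close to $r$ that neither $\Bal$ nor the \v{C}ech complex of $X$ changes on $[r,r']$. Then $U(r)\subset U(r')$ is a homotopy equivalence by Lemma~\ref{lem:retract}. So is $X_r\subset X_{r'}$, since the nerve theorem for finite closed convex covers is natural with respect to inclusions \cite{nerve}. In the sequence
\[
U(r)\xrightarrow{\ j\ }X_r\xrightarrow{\ \Theta\ }U(r')\hookrightarrow X_{r'},
\]
the composites of two consecutive maps are homotopic to these inclusions, by Lemma~\ref{lem:theta}(b) and~(c). Thus $\Theta$ has a left and a right homotopy inverse. It is a homotopy equivalence, and hence so is $j$.

Now let $d=2$. To see that $\Flood_r$ is saturated, we show that $\sigma'\subsetneq\sigma$ and $g(\sigma')=g(\sigma)$ imply $f(\sigma')=f(\sigma)$. The function $E$ vanishes exactly at the vertices. So $\sigma$ is a triangle, and $\sigma'$ is an edge whose relative interior contains a maximizer of $E$ on $|\sigma|$. Let $z$ and $\rho$ be the circumcenter and circumradius of $\sigma$. For $p\in|\sigma|$, we have $\rho^2=w_X(p)+\|p-z\|^2\ge d_X(p)^2+\|p-z\|^2$. As in \cite[Proposition 4.5]{campos}, the point $p_s=(1-s)p+sz$ with $0\le s\le 1$ satisfies
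\[
d_X(p_s)^2\ge(1-s)d_X(p)^2+s\rho^2-s(1-s)\|p-z\|^2\ge d_X(p)^2+s^2\|p-z\|^2.
\]
Moving toward $z$ inside $|\sigma|$ thus strictly increases $d_X$, and it also increases $w_X$. If $z\in|\sigma|$, then $z$ is the unique maximizer of both $d_X$ and $E$. Otherwise, $\sigma$ is obtuse and all maximizers of both functions lie on its longest edge, which must be $\sigma'$. In both cases, $f(\sigma')=f(\sigma)$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:linear}}

Let $\eta$ be the right-hand side of \eqref{eq:linear}. As $\nu\le\epsilon$, we have
\begin{equation}\label{eq:eta}
\eta^2+(\eta-\nu)^2=\epsilon^2,\qquad 2\eta-\nu\ge\epsilon,\qquad \nu\le\eta\le\epsilon.
\end{equation}
Let $\pi$ be a measure on $X\cup L\subset X_\nu$ with $d_X(\bar\pi)>r+\eta$. All points of its support are farther than $r+\eta-\nu$ from $\bar\pi$. Since $\phi(r)\le r+\epsilon$, we get
\[
d_X(\bar\pi)^2+\Var\pi>(r+\eta)^2+(r+\eta-\nu)^2\ge2r^2+2r\epsilon+\epsilon^2\ge\Phi(r).
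\]
So $\eta$ is admissible, and Lemma~\ref{lem:interleave} applies. \qed

\subsubsection*{Proof of Theorem~\ref{thm:quadratic}}

We bound both sides of the hypothesis in \eqref{eq:adm} by means of empty tangent balls. Estimates of this kind are standard; see \cite{acd,als,sharper}. Put
\[
\kappa=\nu+\frac{\epsilon^2-\nu^2}{2\tau},\qquad r_0=r+\nu,\qquad t_0=r_0+\kappa.
\]

\emph{Upper bound on $\Phi$.} Write $q\in X_r\subset M_{r_0}$ as $q=x+an$, where $x\in M$, $n$ is a unit normal at $x$, and $0\le a\le r_0$. Take $v\in L$ with $\|v-x\|\le\epsilon$. Since $-n$ is also a normal and $v\in M_\nu$, we have $\|v-x+\tau n\|\ge\tau-\nu$. Squaring gives $-\langle v-x,n\rangle\le\kappa$. Hence $\|v-q\|^2\le\epsilon^2+2r_0\kappa+r_0^2$, and
\[
\Phi(r)\le2r_0t_0+\epsilon^2.
\]

\emph{Lower bound on the variance.} Let $\pi$ be a measure on $M_\nu$, and put $t=d_M(\bar\pi)$. We claim that
\[
\Var\pi\ge\psi(t):=\begin{cases}(\tau-\nu)^2-(\tau-t)^2,&t\le\tau,\\ (t-\nu)^2,&t\ge\tau.\end{cases}
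\]
For $t\le\tau$, write $\bar\pi=x+tn$ as above and apply \eqref{eq:var} with $y=x+\tau n$. For $t\ge\tau$, the support of $\pi$ has distance at least $t-\nu$ from $\bar\pi$. This proves the claim.

Suppose now that $d_X(\bar\pi)>t_0+\xi$. Then $t>t_0$, because $M\subset X_\xi$. The function $\psi$ is nondecreasing, and $t_0-\nu=r_0+(\epsilon^2-\nu^2)/(2\tau)$. Therefore
\[
d_X(\bar\pi)^2+\Var\pi>t_0^2+\psi(t_0)=2\max\{t_0,\tau\}(t_0-\nu)+\nu^2\ge2r_0t_0+\epsilon^2\ge\Phi(r).
\]
So $\nu+\kappa+\xi$ is admissible. It is at most $\epsilon^2/(2\tau)+\xi+2\nu$, and Lemma~\ref{lem:interleave} applies. \qed

\subsubsection*{Proof of Theorem~\ref{thm:bal}}

The symmetry is a topological counterpart of Toland duality \cite{toland}, in the spirit of Dowker's theorem \cite{dowker}. Let $E^*=d_L^2+w_X$ on $\conv X$. By \eqref{eq:min} for $X$ and by \eqref{eq:descent}, we have $E^*\circ Q\le E+\zeta^2$ on $\conv L$. By Lemma~\ref{lem:theta}(b), $\Lambda\circ Q$ is homotopic to the inclusion $\{E\le c\}\subset\{E\le c+2\zeta^2\}$. Both statements remain true if we exchange $(X,Q,E)$ with $(L,\Lambda,E^*)$. The sublevel filtrations of $E$ and $E^*$ are thus $\zeta^2$-interleaved in homology for every $\zeta>0$. By Lemma~\ref{lem:retract}, $\Bal(X,L)$ and $\Bal(L,X)$ have the same diagrams.

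Replacing $X$ by $X'$ changes $\sqrt{E/2}=\sqrt{(d_X^2+w_L)/2}$, and hence each entry time of $\Bal$, by at most $d_H(X,X')/\sqrt2$. This gives stability in the first argument, and symmetry gives it in the second. For the last claim, take $X'=L'=X$ and use Theorem~\ref{thm:exact}. \qed

\subsection{Examples: the bounds are attained}

We prove Theorem~\ref{thm:sharp}. Both examples lie in $\R^{i+1}$. Embedding them in $\R^d$ changes neither the complexes nor $\dgm_i(X)$, since the larger offsets deformation retract onto the smaller ones by orthogonal projection. So we may assume $d=i+1$. Then $(*)$ holds for both complexes, and only the lower bounds need proof.

\begin{lemma}\label{lem:lower}
Let $0\le a<b\le\theta$, where $\theta$ is admissible. Let $S$ be a sphere with center $z$ and radius $R>7\theta$ such that $d_H(X,S)\le\theta$. Suppose that $X_a$ contains an $i$-cycle that is nontrivial in $\R^{i+1}\setminus\{z\}$, and that $d_X\ge b$ on $\ell\cap\conv L$ for some ray $\ell$ from $z$. Then $\err_i(\Sigma)\ge b-a$.
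\end{lemma}
\begin{proof}
For $r<b$, the set $|\Sigma_r|$ lies in $S_{2\theta}\setminus\ell$, which is a contractible subset of $X_{3\theta}$. By Lemma~\ref{lem:interleave} with $\eta'=2\theta$, the map $H_i(\Sigma_r)\to H_i(\Sigma_{5\theta})$ is zero. An interleaving with shift less than $b-a$ would therefore force $H_i(X_a)\to H_i(X_{6\theta})$ to be zero. This is impossible, because $z\notin X_{6\theta}$.
\end{proof}

\noindent\textbf{(a) A sphere with a bump.} Let $\eta$ be as in \eqref{eq:eta}, and let $e_1,e$ be orthogonal unit vectors. Put $R=15\epsilon$ and $z=-\sqrt{R^2-\eta^2}\,e$. Let $S$ be the sphere of radius $R$ around $z$, and let
\[
S^-=\{p\in S:\langle p,e\rangle\le0\},\qquad X=S^-\cup\{p:\|p\|=\eta,\ \langle p,e\rangle\ge0\}.
\]
Then $X$ is the boundary of the union of the two balls $B_R(z)$ and $B_\eta(0)$, and $d_H(X,S)\le\eta$. Let $L$ consist of the points $\pm(\eta-\nu)e_1$ and a finite $\epsilon$-dense subset of $S^-$. Then $\max_Ld_X=\nu$. By \eqref{eq:eta}, each point of the small hemisphere is within $\epsilon$ of one of $\pm(\eta-\nu)e_1$, and $d_L(\eta e)=\epsilon$. Thus $d_H(X,L)=\epsilon$.

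The ray from $z$ through $0$ meets $\conv L$ only inside $[z,0]$. For $x\in X$, the function $y\mapsto\|x-y\|^2-\|y\|^2$ is affine, and it is at least $\eta^2$ at $y=0$ and at $y=z$. Hence $d_X\ge\eta$ on $[z,0]$. Lemma~\ref{lem:lower} with $(a,b,\theta)=(0,\eta,2\epsilon)$ gives $\err_i(\Sigma)\ge\eta$.

If $X$ and $L$ are replaced by finite sets within a small Hausdorff distance $\omega$, the lemma still applies with $(a,b,\theta)=(\omega,\eta-2\omega,2\epsilon)$. These sets can be chosen in general position, and nested if $\nu=0$. Letting $\omega\to0$ proves the second claim.

\medskip\noindent\textbf{(b) A round sphere.} The circle with landmarks from farthest point sampling was computed in \cite{flood}. In general, let $X$ be centered at $0$, let $\eta=\epsilon^2/(2\tau)\le\tau/8$, and take $x\in X$ with $d_L(x)=\epsilon$. Every $v\in L$ satisfies $\langle v,x/\tau\rangle\le\tau-\eta$. So $d_X\ge\eta$ on the part of the ray through $x$ that lies in $\conv L$. The number $\eta$ is admissible by the proof of Theorem~\ref{thm:quadratic}, and Lemma~\ref{lem:lower} applies with $(a,b,\theta)=(0,\eta,\eta)$. \qed

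\subsection{Example: a spurious bar on a smooth manifold}

We prove Theorem~\ref{thm:negative}. The manifold has a shallow dent, and other components prevent the simplices spanned by the dented one from filling it.

\medskip\noindent\textbf{The manifold.} Write points as $(x,h,y)\in\R^i\times\R\times\R^m$, where $m=d-i-1\ge1$. Let $\Pi=\{y=0\}$, and let $e_1,\dots,e_m$ be the coordinate vectors of the last factor. Take a convex body $P$ in $\Pi$ with smooth boundary such that $P\subset\{h\le0\}$ and $D=P\cap\{h=0\}$ is a ball $\{\|x\|\le A\}$. After scaling, $A\ge20$ and $\partial P$ has reach at least $2$.

Fix a smooth $\chi:\R^i\to[0,1]$ that is supported in $\{\|x\|<A\}$ and equals $1$ for $\|x\|\le A/2$. Obtain $N$ from $\partial P$ by replacing $D$ with the graph $h=-\delta\chi(x)$. Choose $0<\delta\le s/4$ so small that the displaced points lie in the relative interior of $P$ and $N$ has reach at least $1$. The latter is possible because the reach is lower semicontinuous under $C^2$-small ambient diffeomorphisms \cite[Theorem 4.19]{federer}.

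Put $o=(0,-\delta/2,0)$ and $Y=o+\Pi^\perp$. Let $M$ be the union of $N$ and the $2m$ unit $i$-spheres parallel to $\Pi$ whose highest points are $o\pm4e_j$. The components have pairwise distance at least $4$, so $M$ has reach $1$.

From now on, $\omega$ is sufficiently small in terms of $M$, $s$ and $t$, and $O(\cdot)$ hides constants that depend only on $M$. Let $F_r$ be the subcomplex of $\Flood_r$ spanned by $L\cap N_\omega$. For $r\le1$, it is a union of connected components of $\Flood_r$.

\medskip\noindent\textbf{Step 1: $|F_t|$ misses $Y$.} Consider the ball $B_R(z)\subset\R^d$ that has lowest point $(0,-\delta,0)$ and meets $\{h=0\}$ in a ball of radius $A/2$. Its interior misses $N$. By convexity it contains $o+(A/4)e_1$, so $R^2-\|o-z\|^2\ge25$. If $p\in|F_t|\cap Y$, then $\|p-o\|\le\omega$, and \eqref{eq:var} gives
\[
w_L(p)\ge(R-\omega)^2-\|p-z\|^2\ge25-O(\omega).
\]
On the other hand, take landmarks within $\omega$ of $o+4e_1$ and $o-4e_1$. Their midpoint is within $\omega$ of $o$, and $w_L\le(4+\omega)^2$ there by \eqref{eq:min}. Since $o$ is interior to $\conv M$, a fixed ball around $o$ lies in $\conv L$. On this ball, the convex function $w_L+\|\cdot\|^2$ is bounded independently of $L$. It is therefore Lipschitz near $o$, with a constant independent of $L$. Thus $w_L(p)\le16+O(\omega)$, a contradiction.

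\medskip\noindent\textbf{Step 2: a cycle of $F_s$ links $Y$.} Let $\Gamma$ be the boundary in $\Pi$ of the region $\{\|x\|\le A,\ -\delta\chi(x)\le h\le h_1\}$. This $i$-sphere is nontrivial in $H_i(\R^d\setminus Y)$. It consists of a bottom in $N$, a side and a top. Let $W\subset\R^d$ be the open $\delta/4$-neighborhood of $D$.

A point on the side has a unique nearest point in $M$, which lies in $D$. As $h_1\to\infty$, the nearest points of points on the top approach $M\cap\{h=0\}\subset D$ uniformly. Fix $h_1$ so that they lie in $W$. By compactness, for small $\omega$, all landmarks nearest to a point on the side or the top lie in $W$. The landmarks nearest to a point on the bottom are within $\omega$ of it.

For $q\in\Gamma$, let $C(q)$ be the convex hull of the landmarks nearest to $q$. We have shown that
\[
C(q)\subset D_{2\delta}\subset N_{3\delta}\subset X_s.
\]
Every $p\in C(q)$ satisfies $w_L(p)+\|p-q\|^2\le d_L(q)^2$ by \eqref{eq:min}. Hence all vertices of the smallest simplex containing $p$ are nearest to $q$. It follows that $C(q)\subset|F_s|$.

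Choose the parameter $\zeta$ in the definition of $\Lambda$ so small that, for every $q\in\Gamma$, we have $\Lambda(q)\in C(q')$ for some $q'\in\Gamma$ with $\|q-q'\|\le\omega$. This is possible by compactness: if $\zeta\to0$ and $q\to q'$ along a sequence on which $\lambda_q$ has constant support, then this support consists of landmarks nearest to $q'$.

If $q'$ is on the side or the top, the segment $[q,\Lambda(q)]$ lies in $\{h>-\delta/2\}$. Otherwise, it lies in $N_\omega$. In both cases it misses $Y$. So $\Lambda|_\Gamma$ defines a class $\alpha\in H_i(F_s)$ that is nontrivial in $\R^d\setminus Y$. By Step~1, $\alpha$ is nonzero in $H_i(F_t)$, and hence in $H_i(\Flood_t)$. It vanishes in $H_i(X_s)$, since it is carried by the convex set $D_{2\delta}\subset X_s$.

\medskip\noindent\textbf{Step 3: counting.} We may assume $4\omega\le s$ and $t+\omega<1$. By the proof of Theorem~\ref{thm:linear}, $2\omega$ is admissible. Lemma~\ref{lem:interleave} therefore shows that $H_i(X_\omega)\to H_i(X_{4\omega})$ factors through $H_i(\Trim_{4\omega})$. Since $M\subset X_\omega$ and $\Trim_{4\omega}\subset\Flood_s$, the composite
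\[
H_i(\Flood_s)\to H_i(\Flood_t)\to H_i(M_{t+\omega})\cong H_i(M)
\]
is onto. The second map kills the nonzero image of $\alpha$, so the first map has rank greater than $\dim H_i(M)$. In particular, the first map cannot factor through $H_i(M_{(s+t)/2})\cong H_i(M)$. Hence $d_B(\dgm_i(\Flood),\dgm_i(M))\ge(t-s)/2$. The bound on $\err_i(\Flood)$ follows from $d_B(\dgm_i(X),\dgm_i(M))\le d_H(X,M)$. \qed

\end{document}
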